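\documentclass[reqno]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage[round,comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\R{\mathbb R}
\def\bbE{\mathbb E}
\def\Pr{\textup{Pr}}
\def\one{\mathbf 1}
\def\Dir{\textup{Dir}}
\def\GammaD{\textup{Gamma}}
\def\BetaD{\textup{Beta}}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}

\title{Dirichlet moments force sparsity at a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With probability at least $1-n^{-c}$, a Dirichlet draw with parameters $1/n$ has at most
$6c\ln(n)$ coordinates above $n^{-c}$. This note determines how far the Dirichlet hypothesis
can be relaxed to agreement of moments: the bound survives when the moments agree up to degree
$(0.952\ldots+o(1))\,n^{c/2}$, and there are counterexamples below that degree.
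The exact worst-case failure exponent is also found.
\end{abstract}

\section{Bounds}

Write $\Dir(\alpha)$ for the Dirichlet distribution on $n$ coordinates with common parameter
$\alpha$, and put $N_\epsilon(x):=|\{i:x_i\geq\epsilon\}|$.
\citet[Theorem 1.1]{telgarsky} proved that, for $c_0\geq1$ and $n$ large, $X\sim\Dir(1/n)$ satisfies
\begin{equation}
    \label{eq:sparse}
    \Pr\big[N_{n^{-c_0}}(X)\leq 6c_0\ln(n)\big]\geq 1-n^{-c_0}.
\end{equation}
Let $\Dir_r(\alpha)$ be the class of random probability vectors whose mixed moments of total degree
at most $r$ equal those of $\Dir(\alpha)$. These classes shrink as $r$ grows.

\begin{theorem}
    \label{fact:threshold}
    Let $z_*=1.2268\ldots$ be the smaller root of $z=6\ln(z)$, and set
    $\gamma:=2\sqrt{z_*-1}=0.952\ldots$. Fix $c_0\geq1$ and $b>0$, and let
    $r=\lfloor b\,n^{c_0/2}\rfloor$. For all sufficiently large $n$:
    \begin{itemize}
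        \item if $b<\gamma$, then \eqref{eq:sparse} fails for some $X\in\Dir_r(1/n)$;
        \item if $b>\gamma$, then \eqref{eq:sparse} holds for every $X\in\Dir_r(1/n)$.
    \end{itemize}
\end{theorem}

Membership in $\Dir_r(\alpha)$ means exactly that $r$ labels, sampled independently given $X$, have
the same joint law as under the Dirichlet. In a topic model, no number of $r$-word documents can
distinguish two members of this class. Theorem~\ref{fact:threshold} therefore gives the document
length at which the law of the labels begins to imply \eqref{eq:sparse}. That length is the square
root of the roughly $n^{c_0}$ words needed to see a given coordinate of size $n^{-c_0}$ once.

The constant $\gamma$ comes from the following formula, which lets the concentration, the threshold
and the count vary, as in \citet[Theorem 1.2]{telgarsky}.

\begin{theorem}
    \label{fact:exponent}
    Fix $\theta,b,c>0$ and $a>\theta$. Let $\epsilon=n^{-c}$ and $r=(b+o(1))\,\epsilon^{-1/2}$.
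    Then, as $n\to\infty$,
    \[
        \sup_{X\in\Dir_r(\theta/n)}\Pr\big[N_\epsilon(X)>a\ln(1/\epsilon)\big]
        =\epsilon^{\,a\ln(z)-\theta(z-1)+o(1)},
        \quad\text{where}\quad
        z:=\min\left\{\frac a\theta,\ 1+\frac{b^2}{4\theta}\right\}.
    \]
\end{theorem}

The value $z=a/\theta$ gives the tail exponent of a Poisson variable with mean
$\theta\ln(1/\epsilon)$, familiar from cycle counts of Ewens permutations \citep{fmn}.
Knowing only $r$ moments caps the parameter of the Chernoff bound at $1+\epsilon r^2/(4\theta)$,
and the lower bound shows that no other argument gives a better exponent.

Slightly below the threshold, sparsity can fail for typical draws, and the examples become explicit.

\begin{theorem}
    \label{fact:dense}
    Let $n\geq2$ and let $r\geq1$ be odd. Some $X\in\Dir_r(1/n)$ satisfies
    \[
        \Pr\left[\min_i X_i\geq\frac1{n(r+1)^2}\right]\geq1-(2/e)^{r+1}.
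    \]
    Also, for each integer $1\leq k\leq n$ and $\epsilon=1/(8k(r+1)^2)$, some $X\in\Dir_r(1/n)$ satisfies
    \[
        \Pr\big[N_\epsilon(X)\geq k/4\big]\geq1-(2/e)^{r+1}-e^{-k/72}.
    \]
\end{theorem}

Take $k=\lceil25c_0\ln(n)\rceil$ and the largest odd degree for which $\epsilon\geq n^{-c_0}$.
This shows that the probability in \eqref{eq:sparse} can tend to zero whenever
$r=o(n^{c_0/2}/\sqrt{\ln(n)})$. The case $r=3$ covers the moments used by the spectral algorithm of
\citet{spectral}: they allow all $n$ coordinates to be at least $1/(16n)$ with probability $0.7$.

In the opposite direction, one can ask how much sparser than the Dirichlet a member of the class can be.
Write $(x)_m:=x(x+1)\cdots(x+m-1)$.

\begin{theorem}
    \label{fact:sparsest}
    Let $n\geq2$, $m\geq1$ and $\alpha>0$, and set $\theta:=n\alpha$ and
    $\lambda:=\dfrac{m!\,(\theta-\alpha)_m}{(1+\alpha)_m\,(\theta)_m}$. Then
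    \[
        n(1-\lambda)\ \leq\ \inf_{X\in\Dir_{2m}(\alpha)}\bbE\,|\{i:X_i>0\}|\ \leq\ n(1-\lambda)+\theta.
    \]
\end{theorem}

For $\alpha=1/n$ the two bounds differ by one coordinate. In this case
$\lambda=\prod_{i=1}^m(in-1)/(in+1)$, so both bounds equal $2\ln(r)+O(1)$ when $r=2m\leq e^{\sqrt n}$.
Thus $\ln(n)$ can be traded for $\ln(r)$ in expectation, with all other coordinates exactly zero,
and the constant $2$ is optimal.

The closest earlier results appear to be the following. In one variable, the largest atom compatible
with given moments is described by the classical theory of Christoffel functions \citep{szego}.
That theory accounts for the scale $1/r^2$ and gives the lower bound in Theorem~\ref{fact:sparsest},
but Theorem~\ref{fact:exponent} concerns order $\ln(n)$ coordinates jointly.
\citet{lrss} recover a law on the simplex from short documents in transportation distance,
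and \citet{wuyang} use moment matching to study the support size of a single distribution.
No earlier bounds of the kind in Theorems~\ref{fact:threshold} and~\ref{fact:exponent} are known to the
author. Borrowed tools are credited where they are used.

\section{Proofs}

Until Theorem~\ref{fact:exponent} is proved, its parameters are fixed, $n$ is large, and
\[
    \alpha:=\frac\theta n,\qquad L:=\ln(1/\epsilon),\qquad w_0:=\frac{b^2}{4\theta},\qquad
    h:=\epsilon L^9,\qquad d:=\lceil\epsilon^{-1/2}L^{-4}\rceil.
\]
Error terms depend only on $\theta,a,b,c$ and the sequence $r$. The letter $D$ always denotes a draw
from $\Dir(\alpha)$. The two halves of the theorem rest on the next two lemmas.

\begin{lemma}
    \label{fact:lower}
    For integers $0\leq k,l\leq(a+1)L$, some $X\in\Dir_r(\alpha)$ satisfies
    \[
        \Pr[N_\epsilon(X)\geq k+l]\geq e^{-o(L)}\,(1+w_0)^{-k}\,e^{-\theta L}\frac{(\theta L)^l}{l!}.
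    \]
\end{lemma}

\begin{lemma}
    \label{fact:upper}
    Let $0\leq j,l\leq(a+1)L$ and $m\geq1$ be integers with $2m+j+2dl\leq r$, and suppose $j=0$ or
    $j\geq L^{3/4}$. Let $0<u<v\leq h$ with $vm^2\leq L^{1/3}$. If $X\in\Dir_r(\alpha)$ has $A$
    coordinates in $[u,v)$ and $B$ coordinates in $[h,1]$, then
    \[
        \bbE\left[\binom Aj\binom Bl\right]\leq e^{o(L)}\left(\frac\theta{um^2}\right)^j\frac{(\theta L)^l}{l!}.
    \]
\end{lemma}

The example for Lemma~\ref{fact:lower} is a mixture of an explicit non-sparse law and a non-explicit
law that corrects the moments. The correction comes from the usual duality for moment problems;
see \citet{bgp} for the same duality under limited independence.

\begin{lemma}
    \label{fact:complete}
    Let $V$ be an exchangeable random probability vector and let $\delta\geq0$. Suppose
    $\delta\,\bbE F(V)\leq\bbE F(D)$ for every symmetric polynomial $F$ of degree at most $r$ that is
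    nonnegative on the simplex. Then some $X\in\Dir_r(\alpha)$ satisfies
    $\Pr[X\in\cdot\,]\geq\delta\,\Pr[V\in\cdot\,]$.
\end{lemma}
\begin{proof}
    Averaging over permutations removes the symmetry restriction on $F$. So
    $\Phi(F):=\bbE F(D)-\delta\,\bbE F(V)$ is a positive functional on the polynomials of degree at most
    $r$, viewed as functions on the simplex, and $|\Phi(F)|\leq\Phi(1)\|F\|_\infty$.
    By the Hahn--Banach and Riesz theorems, $\Phi$ is represented by a measure whose total variation
    equals its total mass. This measure is nonnegative. Adding $\delta$ times the law of $V$ gives the
    law of $X$.
\end{proof}

The hypothesis of Lemma~\ref{fact:complete} will be checked with an $L^1$ inequality of Nikolskii type.
For entire functions of exponential type, the high-dimensional behavior of the best constant was studied
by \citet{dgt} and determined by \citet{gorbachev}. The polynomial version needed here has a short direct proof.

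\begin{lemma}
    \label{fact:nikolskii}
    Every polynomial $q$ of degree at most $\rho$ in $j\geq1$ variables satisfies
    \[
        |q(0)|\leq\frac3{j!}\left(\frac{\rho+2j+1}2\right)^{2j}\int_{x\geq0,\ \sum_ix_i\leq1}|q(x)|\,dx.
    \]
\end{lemma}
\begin{proof}
    Let $f(s):=\bbE\,q(sU)$, where $U$ is a uniformly random probability vector in $\R^j$. Then
    $f(0)=q(0)$, the degree of $f$ is at most $\rho$, and
    $\int_0^1|f(s)|s^{j-1}ds\leq(j-1)!\int|q|$. For $\beta\in(0,1)$ and complex $\zeta$, define
    \[
        s(\zeta):=\frac{(1-\beta)^2\zeta}{(\zeta+\beta)(1+\beta\zeta)},\qquad
        H(\zeta):=f(s(\zeta))\left(\frac{\zeta+\beta}{1+\beta\zeta}\right)^{\rho}
        \left(\frac{1-\beta}{1+\beta\zeta}\right)^{2j}\frac{\beta(1-\zeta^2)}{(1+\beta\zeta)^2}.
    \]
    The pole at $-\beta$ cancels, so $H$ is analytic on the closed unit disc. For $\zeta=e^{i\omega}$,
    the value $s=(1-\beta)^2/|1+\beta\zeta|^2$ lies in $(0,1]$ and is monotone on the upper and lower
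    half circles, and $|H|=|f(s)|\,s^{j-1}\,|ds/d\omega|$. By the mean value property,
    \[
        \beta^{\rho+1}(1-\beta)^{2j}|q(0)|=|H(0)|\leq\frac1\pi\int_0^1|f(s)|s^{j-1}ds.
    \]
    Choose $\beta=(\rho+1)/(\rho+2j+1)$, so that $\beta^{\rho+1}\geq e^{-2j}$.
    The claim follows from $j!\,(j-1)!\leq e^2(j/e)^{2j}$ and $e^2/\pi<3$.
\end{proof}

Two classical polynomials are also needed. The first is the Fej\'er polynomial $\psi$ of degree $d-1$,
defined by $\psi(\sin^2\omega)=(\sin(d\omega)/(d\sin\omega))^2$. It satisfies $\psi(0)=1$ and
\begin{equation}
    \label{eq:fejer}
    0\leq\psi(t)\leq\min\left\{1,\frac1{d^2t}\right\}\ \text{ on }(0,1],
    \qquad\psi(t)\geq\frac4{\pi^2}\ \text{ on }[0,d^{-2}].
\end{equation}
Note that $d^2h\geq L$. The second is a Jacobi kernel polynomial.

\begin{lemma}(See \citet[Chapters III and IV]{szego}.)
    \label{fact:jacobi}
    Let $S\sim\BetaD(\kappa,\nu)$ and $m\geq1$. The polynomial
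    $R(s):={}_2F_1(-m,m+\kappa+\nu;\kappa+1;s)$ has degree $m$, has all its zeros in $(0,1)$, and satisfies
    \[
        R(0)=1,\qquad\bbE\,R(S)^2=\frac{m!\,(\nu)_m}{(\kappa+1)_m\,(\kappa+\nu)_m}.
    \]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{fact:lower}]
    Identify a probability vector with its first $n-1$ coordinates, so that the simplex becomes
    $T:=\{y\geq0:\sum_iy_i\leq1\}$. Let $\mu$ be the probability measure $\alpha x^{\alpha-1}dx$ on
    $[0,1]$, and let $M:=\mu^{\otimes(n-1)}$. On $T$, the density of $D$ with respect to $M$ is
    \[
        \frac{\Gamma(1+\theta)}{n\,\Gamma(1+\alpha)^n}\Big(1-\sum_iy_i\Big)^{\alpha-1}\geq\frac1n,
    \]
    because $\Gamma$ is log-convex and $\alpha\leq1$. Fix $F$ as in Lemma~\ref{fact:complete}.
    Since $F$ is symmetric and the $n$ events $[D_i>1/2]$ are disjoint,
    \begin{equation}
        \label{eq:compare}
        \int_TF\,dM\leq n\,\bbE F(D),\qquad\int_{\sum_iy_i<1/2}F\,dM\leq\bbE F(D).
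    \end{equation}

    \emph{The non-sparse law.}
    Let $\Omega$ consist of those $y$ with $l$ coordinates in $[h,L^{-2}]$ and with the other
    $n_0:=n-1-l$ coordinates, called \emph{tiny}, lying in $[0,\epsilon/L]$ and summing to at most
    $\epsilon$. Conditioned on lying in $[0,\epsilon/L]$, a $\mu$-distributed coordinate has mean at most
    $\alpha\epsilon/L$. By Markov's inequality the constraint on the sum costs at most a factor of $2$, so
    \begin{equation}
        \label{eq:omega}
        M(\Omega)\geq\frac12\binom{n-1}l\big(L^{-2\alpha}-h^\alpha\big)^l\left(\frac\epsilon L\right)^{\alpha n_0}
        \geq e^{-o(L)}\,e^{-\theta L}\frac{(\theta L)^l}{l!}.
    \end{equation}
    Every $y\in\Omega$ has $\sum_iy_i=O(1/L)$. To generate $V$, draw $y$ from $M$ conditioned on $\Omega$,
    choose a uniformly random set $K$ of $k$ tiny coordinates, and raise these to $\epsilon$. Then append
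    the last coordinate and permute all $n$ coordinates at random. Always $N_\epsilon(V)\geq k+l$.
    By Lemma~\ref{fact:complete} and \eqref{eq:omega}, it suffices to show, uniformly in $F$, that
    \begin{equation}
        \label{eq:goal}
        M(\Omega)\,\bbE F(V)\leq e^{o(L)}(1+w_0)^k\,\bbE F(D).
    \end{equation}

    \emph{Expansion into differences.}
    Fix $y\in\Omega$ and a set $J$ of $j\leq k$ tiny coordinates. For $x\in\R^J$ and $I\subseteq J$,
    let $y^{I,x}$ be $y$ with $y_i$ replaced by $x_i$ for $i\in I$. Put
    \[
        G_J(x):=\sum_{I\subseteq J}(-1)^{|J\setminus I|}F(y^{I,x}).
    \]
    By M\"obius inversion, $F(V)=\sum_{J\subseteq K}G_J(\epsilon\one)$. Since $G_J$ vanishes whenever some
    $x_i=y_i$, it factors as $G_J(x)=q_J(x)\prod_{i\in J}(x_i-y_i)$, where $q_J$ is a polynomial of degree at
    most $r$. Define
    \begin{gather*}
        \phi:=\psi^{\lceil L^3\rceil},\qquad\sigma:=1-L^{-1/2},\qquad t(x):=\sum_{i\in J}(x_i-\epsilon),\\
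        E_J:=\{x\in\R^J:x\geq\epsilon\one,\ t(x)\leq\sigma\}.
    \end{gather*}
    For $j\geq1$, apply Lemma~\ref{fact:nikolskii} to
    $u\mapsto q_J(\epsilon\one+\sigma u)\,\phi(\sigma\sum_iu_i)$, which has degree at most
    $\rho:=r+d\lceil L^3\rceil=(1+o(1))r$. This gives
    \[
        |G_J(\epsilon\one)|\leq\epsilon^j|q_J(\epsilon\one)|
        \leq\frac3{j!}\left(\frac{\epsilon(\rho+2j+1)^2}{4\sigma}\right)^j\int_{E_J}|q_J(x)|\,\phi(t(x))\,dx.
    \]
    The quantity in parentheses is $(1+o(1))\theta w_0$. For $x\in E_J$, each $y^{I,x}$ has coordinate sum
    at most $O(1/L)+k\epsilon+\sigma\leq1$, so $F(y^{I,x})\geq0$. Also $y_i\leq x_i/L$ and
    $x_i^{-\alpha}\leq\epsilon^{-\alpha}=1+o(1)$ for $i\in J$, so
    $dx_i/(x_i-y_i)\leq(1+o(1))\,\mu(dx_i)/\alpha$. Since $\theta/\alpha=n$,
    \[
        |G_J(\epsilon\one)|\leq e^{o(L)}\frac{(nw_0)^j}{j!}\sum_{I\subseteq J}
        \int_{E_J}F(y^{I,x})\,\phi(t(x))\,\mu^{\otimes J}(dx).
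    \]
    This also holds for $J=\emptyset$, where the integral is read as $F(y)$.

    Given $y$, the probability that $J\subseteq K$ is
    $\binom kj/\binom{n_0}j\leq e^{o(L)}\binom kjj!/n^j$. Moreover $\binom kjw_0^j\leq(1+w_0)^k$.
    Let $\Omega_J$ be the part of $\Omega$ on which the coordinates in $J$ are tiny. Integrating over $y$,
    \begin{equation}
        \label{eq:sum}
        M(\Omega)\,\bbE F(V)\leq e^{o(L)}(1+w_0)^k\sum_{|J|\leq k}\sum_{I\subseteq J}
        \int_{\Omega_J}\int_{E_J}F(y^{I,x})\,\phi(t(x))\,\mu^{\otimes J}(dx)\,M(dy).
    \end{equation}

    \emph{Summation.}
    Under the unrestricted product measure $\mu^{\otimes J}\otimes M$, the point $\xi:=y^{I,x}$ has law $M$
    and is independent of $(x_i)_{i\in J\setminus I}$. Split each integral in \eqref{eq:sum} at $t(x)=h/2$.

    Where $t(x)\geq h/2$, \eqref{eq:fejer} gives $\phi(t(x))\leq(2/L)^{L^3}\leq e^{-L^3}$, and $\xi\in T$.
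    There are at most $(2n)^k=e^{O(L^2)}$ pairs $(I,J)$. By \eqref{eq:compare}, these parts total at most
    $e^{O(L^2)-L^3}n\,\bbE F(D)\leq\bbE F(D)$.

    Where $t(x)<h/2$, every $x_i$ lies in $[\epsilon,h)$. Hence $\xi$ lies in the set $T_I$ of points of $T$
    that have coordinate sum below $1/2$ and whose coordinates in $[\epsilon,h)$ are exactly those indexed
    by $I$. This part of the $(I,J)$ term is therefore at most
    $\mu([\epsilon,h))^{|J\setminus I|}\int_{T_I}F\,dM$. The sets $T_I$ are disjoint, and
    $\mu([\epsilon,h))\leq9\alpha\ln(L)$. Summing first over $J\supseteq I$ and then over $I$, and using
    \eqref{eq:compare}, these parts total at most
    \[
        (1+9\alpha\ln(L))^n\int_{\sum_i\xi_i<1/2}F\,dM\leq L^{9\theta}\,\bbE F(D).
    \]
    Since $1+L^{9\theta}=e^{o(L)}$, this proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{fact:upper}]
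    Large coordinates will be counted by the polynomial $g(x):=\int_0^x\psi^2\big/\int_0^h\psi^2$.
    It is nondecreasing, has degree less than $2d$, and satisfies $g(0)=0$ and $g(h)=1$.
    By \eqref{eq:fejer}, $\int_0^h\psi^2\geq16/(\pi^4d^2)$ and $\int_h^1\psi^2\leq1/(d^2L)$.
    Since $d^2\epsilon\to0$,
    \begin{equation}
        \label{eq:g}
        g(x)\leq(1+o(1))\min\{1,x/\epsilon\}\qquad\text{on }[0,1].
    \end{equation}

    If $j=0$, set $R:=1$. Otherwise take $R$ from Lemma~\ref{fact:jacobi} with $\kappa=j+j\alpha$ and
    $\nu=\theta-j\alpha$, and write $R(s)=\prod_i(1-s/s_i)$. The coefficients of $s$ and $s^2$ give
    \[
        \Lambda:=\sum_i\frac1{s_i}=\frac{m(m+\theta+j)}{\kappa+1},\qquad
        \sum_i\frac1{s_i^2}=\frac{\Lambda^2+(\theta+j+1)\Lambda}{\kappa+2}.
    \]
    Let $0\leq s\leq jv$. Since $mv\leq L^{1/6}\sqrt h$, one has
    $\Lambda s\leq m^2v+(\theta+j)mv\leq2L^{1/3}$. Then $j\geq L^{3/4}$ gives $\sum_i(s/s_i)^2=o(1)$.
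    Thus every $s/s_i\leq1/2$, and $R(s)\geq e^{-2\Lambda s}\geq e^{-4L^{1/3}}$.

    Now define
    \[
        P(x):=\sum_{J,I}R\Big(\sum_{i\in J}x_i\Big)^2\prod_{i\in J}x_i\prod_{i\in I}g(x_i),
    \]
    where the sum is over disjoint $J,I\subseteq[n]$ with $|J|=j$ and $|I|=l$. Each term is nonnegative on
    the simplex and has degree at most $r$. Therefore
    \begin{equation}
        \label{eq:majorant}
        e^{-8L^{1/3}}u^j\,\bbE\left[\binom Aj\binom Bl\right]\leq\bbE P(X)=\bbE P(D).
    \end{equation}

    The product $\prod_{i\in J}D_i$ has mean $\alpha^j/(\theta)_j$, and reweighting by it raises the
    Dirichlet parameters in $J$ by one. After this reweighting, $S:=\sum_{i\in J}D_i$ is
    $\BetaD(\kappa,\nu)$, or zero if $j=0$. The remaining coordinates form $(1-S)W$, where $W$ is an
    independent $\Dir(\alpha)$ vector of length $n-j$. As $g$ is nondecreasing,
    \[
        \bbE P(D)\leq\frac{\theta^j}{j!\,(\theta)_j}\,\bbE\,R(S)^2\cdot\frac{n^l}{l!}\,\bbE\prod_{i=1}^lg(W_i).
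    \]
    For the first expectation, Lemma~\ref{fact:jacobi} gives
    \[
        \bbE\,R(S)^2\leq\frac{m!}{(j+1)_m}\cdot\frac{(\theta)_m}{(\theta+j)_m}
        =\frac{j!}{(m+1)_j}\cdot\frac{(\theta)_j}{(\theta+m)_j}\leq\frac{j!\,(\theta)_j}{m^{2j}}.
    \]
    For the second, $(W_2,W_3,\ldots)/(1-W_1)$ is independent of $W_1$, so the conditional mean of
    $\prod_{i=2}^lg(W_i)$ is nonincreasing in $W_1$. Chebyshev's association inequality and induction give
    $\bbE\prod_{i\leq l}g(W_i)\leq(\bbE\,g(W_1))^l$. The density of $W_1$ is at most
    $(1+o(1))\,\alpha x^{-1}(1-x)^{\theta/2-1}$, so \eqref{eq:g} yields
    $n\,\bbE\,g(W_1)\leq(1+o(1))\theta L$. Substituting these bounds into \eqref{eq:majorant} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{fact:exponent}]
    For the lower bound, use Lemma~\ref{fact:lower} with $l=\lceil\theta zL\rceil$ and
    $k=\lfloor(a-\theta z)L\rfloor+1$, so that $k+l>aL$. Either $z=1+w_0$ or $k=1$.
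    In both cases, Stirling's formula shows that the logarithm of the probability is at least
    \[
        -(a-\theta z)L\ln(z)-\theta L+\theta zL(1-\ln(z))-o(L)=-\big(a\ln(z)-\theta(z-1)+o(1)\big)L.
    \]

    For the upper bound, let $X\in\Dir_r(\alpha)$ and fix $0<\eta<a/44$. Put $u_i:=\epsilon L^{i/5}$, so that
    $u_{45}=h$, and let $A_i$ count the coordinates in $[u_i,u_{i+1})$. Then
    $N_\epsilon(X)=A_0+\cdots+A_{44}+B$. For $1\leq i\leq44$, apply Lemma~\ref{fact:upper} to $[u_i,u_{i+1})$
    with $j=\lceil\eta L\rceil$, $l=0$ and $m=\lfloor L^{1/20}u_i^{-1/2}\rfloor$. This is allowed because
    $m=o(r)$ and $u_{i+1}m^2\leq L^{3/10}$. The result is
    \[
        \Pr[A_i\geq\eta L]\leq e^{o(L)}\big(2\theta L^{-1/10}\big)^{\eta L},
    \]
    which is eventually below every fixed power of $\epsilon$.

    It remains to bound $\Pr[A_0+B\geq k]$ for $k:=\lceil(a-44\eta)L\rceil$. This event is the union of the
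    $k+1$ events $[A_0\geq k_1,\ B\geq k_2]$ with $k_1+k_2=k$. Fix one of them, and let
    $w:=z-1\in(0,w_0]$. The largest terms of two binomial expansions give $j\leq k_1$ and $l\leq k_2$ with
    \[
        \binom{k_1}jw^j\geq e^{-o(L)}z^{k_1},\qquad\binom{k_2}lw^l\geq e^{-o(L)}z^{k_2}.
    \]
    If $j<L^{3/4}$, the first inequality forces $z^{k_1}=e^{o(L)}$, so $j$ may be replaced by $0$.
    Apply Lemma~\ref{fact:upper} to $[u_0,u_1)$ with $m=\lfloor(r-\epsilon^{-1/2}/L)/2\rfloor$. This is
    allowed because $j+2dl=O(\epsilon^{-1/2}L^{-3})$ and $u_1m^2=O(L^{1/5})$. Since
    $\epsilon m^2/\theta\to w_0$, Markov's inequality gives
    \[
        \Pr[A_0\geq k_1,\ B\geq k_2]
        \leq e^{o(L)}z^{-k}\left(\frac w{w_0}\right)^j\frac{(w\theta L)^l}{l!}
        \leq e^{o(L)}z^{-k}e^{\theta(z-1)L}.
    \]
    Sum over $(k_1,k_2)$, let $n\to\infty$, and then let $\eta\to0$.
\end{proof}

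\begin{proof}[Proof of Theorem~\ref{fact:threshold}]
    Use Theorem~\ref{fact:exponent} with $\theta=1$, $a=6$ and $c=c_0$. The exponent $6\ln(z)-z+1$ is
    strictly increasing on $[1,6]$ and equals $1$ at $z_*$. At $z=\min\{6,1+b^2/4\}$, it is therefore
    less than $1$ if $b<\gamma$ and greater than $1$ if $b>\gamma$.
\end{proof}

The remaining examples come from projecting a product quadrature rule radially onto the simplex.
\citet[proof of Theorem 1.3]{kuperberg} uses this device for the uniform distribution.

\begin{lemma}
    \label{fact:project}
    Let $r\geq1$, and let $Y_1,\ldots,Y_k\geq0$ be independent, with $Y_i$ sharing its first $r$ moments
    with $\GammaD(\alpha_i)$. Put $S:=\sum_iY_i$ and $\theta:=\sum_i\alpha_i$. Under the probability measure
    $\Pr^*$ with density $S^r/(\theta)_r$, the vector $Y/S$ has the same moments up to degree $r$ as the
    Dirichlet distribution with parameters $\alpha_1,\ldots,\alpha_k$.
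\end{lemma}
\begin{proof}
    On the simplex, any polynomial of degree at most $r$ agrees with a homogeneous polynomial $F$ of degree
    $r$. The $\Pr^*$-mean of $F(Y/S)$ is $\bbE F(Y)/(\theta)_r$, which does not change if the $Y_i$ are
    replaced by Gamma variables. For Gamma variables, $Y/S$ is Dirichlet and independent of $S$, and
    $\bbE S^r=(\theta)_r$.
\end{proof}

\begin{lemma}(See \citet[Sections 1.4 and 1.5]{gautschi}.)
    \label{fact:quadrature}
    Let $\alpha>0$ and $m\geq1$. The Gauss rule for $\GammaD(\alpha)$ is a probability measure on the $m$
    zeros of the Laguerre polynomial ${}_1F_1(-m;\alpha;y)$, all of which are positive. Its $p$th moment
    equals $(\alpha)_p$ for $p\leq2m-1$ and, by the remainder formula, is at most $(\alpha)_p$ for every
    integer $p\geq2m$. The Gauss--Radau rule is a probability measure on $[0,\infty)$ whose $p$th moment
    equals $(\alpha)_p$ for $p\leq2m$, and whose mass at $0$ is
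    $\big(\sum_{i=0}^m(\alpha)_i/i!\big)^{-1}=m!/(1+\alpha)_m$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{fact:dense}]
    Write $r=2m-1$. Divide the coordinates into $k$ blocks of sizes
    $n\alpha_i\geq\lfloor n/k\rfloor$, so that $\alpha_i\geq1/(2k)$ and $\sum_i\alpha_i=1$.
    In Lemma~\ref{fact:project}, let $Y_i$ follow the Gauss rule for $\GammaD(\alpha_i)$. Under $\Pr^*$,
    form $X$ by dividing the mass $Y_i/S$ within block $i$ according to an independent Dirichlet vector
    $W^{(i)}$ with all parameters $1/n$. Dirichlet block masses would produce exactly $\Dir(1/n)$. Given
    the $W^{(i)}$, the vector $X$ is linear in the block masses. Hence $X\in\Dir_r(1/n)$.

    The reciprocals of the zeros of ${}_1F_1(-m;\alpha_i;y)$ sum to $m/\alpha_i$, so $Y_i\geq\alpha_i/m$.
    Lemma~\ref{fact:quadrature} also gives $\bbE S^p\leq p!$ for all $p$. Thus
    \[
        \Pr^*[S>2(r+1)]\leq e^{-(r+1)}\,\frac{\bbE[S^re^{S/2}]}{r!}
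        \leq e^{-(r+1)}\sum_{p\geq0}\binom{r+p}p2^{-p}=(2/e)^{r+1}.
    \]
    Outside this event, each block $i$ has mass at least $\alpha_i/(r+1)^2$. The case $k=n$ is the first claim.

    For the second claim,
    \[
        \bbE\max_tW^{(i)}_t\geq\bbE\sum_t\big(W^{(i)}_t\big)^2=\frac{1+1/n}{1+\alpha_i}\geq\frac12,
    \]
    so $\max_tW^{(i)}_t\geq1/4$ with probability at least $1/3$. By Hoeffding's inequality, this occurs in
    at least $k/4$ blocks, except with probability at most $e^{-k/72}$. When $S\leq2(r+1)$, each such block
    contains a coordinate of size at least $1/(8k(r+1)^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{fact:sparsest}]
    Take $R$ from Lemma~\ref{fact:jacobi} with $\kappa=\alpha$ and $\nu=\theta-\alpha$. Every
    $X\in\Dir_{2m}(\alpha)$ has $\Pr[X_i=0]\leq\bbE\,R(X_i)^2=\lambda$, which gives the lower bound.

    For the upper bound, apply Lemma~\ref{fact:project} with $r=2m$ to $n$ independent copies of the
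    Gauss--Radau rule, and set $X:=Y/S$. Since $\bbE(S-Y_i)^{2m}=(\theta-\alpha)_{2m}$,
    \[
        \Pr^*[X_i=0]=\frac{m!}{(1+\alpha)_m}\cdot\frac{(\theta-\alpha)_{2m}}{(\theta)_{2m}}
        =\lambda\prod_{t=m}^{2m-1}\left(1-\frac\alpha{\theta+t}\right)\geq\lambda-\alpha.
    \]
    Summing over $i$ completes the proof.
\end{proof}

\end{document}
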